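# A short proof of James's functional law of the iterated logarithm for weighted empirical distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $w$ be a positive function on $[0,1]$, bounded on interior intervals, with $t^{1/2}w(t)$ nondecreasing near $0$ and $(1-t)^{1/2}w(t)$ nonincreasing near $1$. James (1975) showed that the uniform empirical process weighted by $w$ obeys the functional law of the iterated logarithm if and only if $\int_0^1 w^2(t)/\log\log\frac{1}{t(1-t)}\,dt<\infty$. We give a short proof. Like the original, it starts from Finkelstein's unweighted law. The only other probabilistic tools are Doob's inequalities and the Borel–Cantelli lemmas. A single exponential estimate is needed, and it does not involve the weight.

*Key words and phrases.* Law of the iterated logarithm, weighted empirical process, reverse martingale.

## 1. Introduction

Let $X_1,X_2,\dots$ be independent and uniformly distributed on $[0,1]$. For $n\ge3$ and $0\le t\le1$, write

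$$S_n(t)=\sum_{i=1}^n\bigl(1_{\{X_i\le t\}}-t\bigr),\qquad L_n=\log\log n,\qquad G_n(t)=\frac{S_n(t)}{\sqrt{2nL_n}} .$$

Denote by $B$ the space of bounded real functions on $[0,1]$ with the supremum norm $\|\cdot\|$. Let $K$ consist of the absolutely continuous $f$ that vanish at $0$ and $1$ and have $\int_0^1(f')^2\le1$. The theorem of Finkelstein (1971) is the following.

> *With probability one, $\{G_n\}$ is relatively compact in $B$ and has $K$ as its set of limit points.*

James (1975) determined, among weights satisfying monotonicity conditions near the endpoints, exactly those $w$ for which this law carries over to $U_n=wG_n$. The whole difficulty is to control $U_n$ near $0$ and $1$. James first proves a reflection inequality for the weighted process. He then divides a neighborhood of $0$ into four ranges and makes a separate exponential estimate on three of them, twice with Bennett's inequality and once with Bernstein's. Each estimate produces a series that depends on $w$ and must be shown to converge.

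A textbook treatment, built on a refinement of James's maximal inequality, is in Shorack and Wellner (1986, Chapter 13). Wellner (1977) gave a martingale approach for square-integrable weights. Goodman, Kuelbs and Zinn (1981) treated weighted empirical processes through the law of the iterated logarithm in Banach spaces.

Our proof removes the weight from the exponential estimate. We show that almost surely, for all large $n$,

$$|S_n(t)|\,\log\Bigl(1+\sqrt{L_n/(nt)}\Bigr)\le 11L_n\qquad(n^{-2}\le t\le1).\tag{1.1}$$

The logarithm on the left is essentially the parameter in a Chernoff bound, and this one choice serves in the Gaussian range, in the Poisson range, and in between. Given (1.1) and a lower bound for the smallest observation, the weighted estimate is a pointwise calculation. No reflection inequality or analysis of Bennett's function is required. The same proof covers the weaker monotonicity conditions that James announced, without a full proof, in his Remark 3.

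The ingredients have precedents. The orders of magnitude in (1.1) are familiar from Kiefer (1972), Csáki (1977), and Einmahl and Mason (1988). For fixed $n$, Bartl and Mendelson (2023, Theorems 1.2 and 5.1) obtain bounds of the same shape by using Talagrand's and Bennett's inequalities on separate ranges; see also Dümbgen and Wellner (2014). Exponential bounds from the reverse martingale $S_n(t)/t$ appear in Wellner (1978), and applying Doob's inequality once in each parameter is the device of Cairoli (1970). From James we keep the reduction to Finkelstein's theorem and the Borel–Cantelli arguments for very small observations. The contribution here is the direct proof of (1.1) and the observation that it replaces all the weighted estimates. Of the results just mentioned, only Finkelstein's is assumed.

Section 2 contains an integral test and the proof of (1.1). Section 3 treats the endpoints, and the theorem is stated and proved in Section 4.

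## 2. Preliminaries

In Sections 2 and 3 we fix $0<\delta<1/e$ and a positive function $w$ on $(0,\delta]$ such that

$$q(t)=\frac{t\,w^2(t)}{\log\log(1/t)}\quad\text{is nondecreasing on }(0,\delta].\tag{2.1}$$

This holds in particular if $t^{1/2}w(t)$ is nondecreasing. Put

$$I=\int_0^\delta\frac{w^2(t)}{\log\log(1/t)}\,dt=\int_0^\delta\frac{q(t)}{t}\,dt .$$

Sequences and series start at an index large enough for their terms to be defined.

**Lemma 2.1.** (i) *For each $p>0$, $I<\infty$ if and only if $\sum_n q(n^{-p})/n<\infty$.*

(ii) *If $I<\infty$, then $q(t)=O(1/\log(1/t))$ as $t\downarrow0$, and consequently $t^{1/2}w(t)\to0$.*

*Proof.* For (i), substitute $t=x^{-p}$ and apply the integral test to the decreasing function $q(x^{-p})/x$. For (ii), note that $q(t)\log(\delta/t)\le\int_t^\delta q(s)\,ds/s\le I$. ∎

**Lemma 2.2.** *With probability one, (1.1) holds for all large $n$.*

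*Proof.* Given integers $k\ge2$ and $1\le j\le2k$, set

$$N=2^k,\qquad a=2^{-j},\qquad y=\sqrt{\frac{2\log k}{Na}},\qquad\theta=\log(1+y),$$

and

$$Z_n=\sup_{a\le t\le1}\exp\bigl(\theta a|S_n(t)|/t\bigr).$$

By right continuity, the supremum may be taken over rational $t$.

The two numbers $e^{\pm\theta}-1\mp\theta$ are nonnegative, and their sum is $y^2/(1+y)\le y^2$. Hence

$$Ee^{\pm\theta S_N(a)}=e^{\mp\theta Na}\bigl(1+a(e^{\pm\theta}-1)\bigr)^N\le e^{Na(e^{\pm\theta}-1\mp\theta)}\le e^{Nay^2}=k^2 .$$

The process $S_N(t)/t$ is a martingale as $t$ decreases. Indeed, given $\max(X_i,t)$ for all $i\le N$, each observation lying in $[0,t]$ is uniform there, so it lies in $[0,s]$ with probability $s/t$ when $s<t$. Doob's $L^2$ inequality, applied to the submartingale $\exp(\theta a|S_N(t)|/(2t))$, gives

$$EZ_N\le4\,Ee^{\theta|S_N(a)|}\le8k^2 .$$

For each $t$, $S_n(t)$ is a martingale in $n$. Thus $Z_n$ is a supremum of submartingales in $n$, and so is itself a submartingale. By Doob's maximal inequality,

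$$P\Bigl(\max_{n\le N}Z_n>k^5\Bigr)\le8k^{-3}.$$

Since $\sum_k2k\cdot8k^{-3}<\infty$, almost surely $\max_{n\le N}Z_n\le k^5$ for all large $k$ and all $j\le2k$.

Now let $n$ be large and $n^{-2}\le t\le1$. Choose $k$ with $N/2<n\le N$, and then $j\le 2k$ with $a\le t\le2a$. We have $L_n\le\log k$ and $nt\ge Na/2$, so $\sqrt{L_n/(nt)}\le y$. The left side of (1.1) is therefore at most

$$\theta|S_n(t)|\le2\log Z_n\le10\log k .$$

As $\log k\sim L_n$, this proves the lemma. ∎

Multiplying (1.1) by $w(t)/\sqrt{2nL_n}$ gives the form we shall use:

$$|U_n(t)|\le8\,t^{1/2}w(t)\;\psi\Bigl(\sqrt{L_n/(nt)}\Bigr),\qquad\text{where }\ \psi(y)=\frac{y}{\log(1+y)} .\tag{2.2}$$

The function $\psi$ is increasing, because $\log(1+y)$ is concave and vanishes at $0$.

## 3. Behavior near 0 and 1

**Lemma 3.1.** *If (2.1) holds and $I<\infty$, then*

$$\lim_{\tau\downarrow0}\ \limsup_{n\to\infty}\ \sup_{0<t<\tau}|U_n(t)|=0\quad\text{a.s.}$$

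*Proof.* Fix $\varepsilon>0$. By Lemma 2.1(ii) there is $\tau\in(0,\delta]$ such that $t^{1/2}w(t)\le\varepsilon$ on $(0,\tau)$. Set

$$q_n=q(n^{-1/2}),\qquad a_n=\frac1{n^2}+\frac{q_n}{\varepsilon^2n},\qquad y_n=\sqrt{\frac{L_n}{na_n}} .$$

Lemma 2.1(ii) also gives $na_n=O(1/\log n)$. Thus for large $n$,

$$n^{-2}\le a_n\le L_n/n\le n^{-1/2}\qquad\text{and}\qquad\log n\le y_n^2\le\varepsilon^2L_n/q_n .\tag{3.1}$$

By Lemma 2.1(i), $\sum a_n<\infty$, so almost surely $X_n>a_n$ for all large $n$. Since $a_n$ decreases to $0$ and every $X_i$ is positive, it follows that $\min_{i\le n}X_i>a_n$ for all large $n$.

Take $n$ so large that this inequality, (1.1) and (3.1) all hold, and let $0<t<\tau$.

If $t\le a_n$, then $S_n(t)=-nt$, and $|U_n(t)|=t^{1/2}w(t)\sqrt{nt/(2L_n)}\le\varepsilon$.

If $t\ge L_n/n$, then (2.2) gives $|U_n(t)|\le8\varepsilon\psi(1)\le12\varepsilon$.

If $a_n<t<L_n/n$, then $n^{-2}\le t\le n^{-1/2}$, so $tw^2(t)\le q_n\log\log(n^2)\le2q_nL_n$. By (2.2) and (3.1),

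$$|U_n(t)|\le\frac{8\sqrt{2q_nL_n}\;y_n}{\log(1+y_n)}\le\frac{8\sqrt2\,\varepsilon L_n}{L_n/2}\le23\varepsilon .$$

Hence $\limsup_n\sup_{0<t<\tau}|U_n(t)|\le23\varepsilon$ a.s. Let $\varepsilon\downarrow0$ along a sequence. ∎

**Lemma 3.2.** *If (2.1) holds and $I=\infty$, then*

$$\limsup_{n\to\infty}\ \sup_{0<t<\delta}|U_n(t)|=\infty\quad\text{a.s.}$$

*Proof.* Fix a positive integer $M$ with $M^2\ge q(\delta)$, and put $c_n=q(n^{-2})/(M^2n)$, so that $c_n\le1/n$. By Lemma 2.1(i), $\sum(c_n-n^{-2})=\infty$. Almost surely, then, infinitely many of the independent events $\{n^{-2}<X_n\le c_n\}$ occur.

When the $n$th event occurs and $n$ is large, the point $t=X_n$ lies in $(0,\delta)$ and satisfies

$$w^2(t)=\frac{q(t)\log\log(1/t)}{t}\ge\frac{q(n^{-2})L_n}{c_n}=M^2nL_n .$$

Since $S_n(t)-S_{n-1}(t)=1-t$,

$$|U_n(t)|+|U_{n-1}(t)|\ge\frac{w(t)(1-t)}{\sqrt{2nL_n}}\ge\frac M2 .$$

The limit superior is thus at least $M/4$ a.s., and $M$ can be taken arbitrarily large. ∎

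Both lemmas transfer to the endpoint $1$ when $\tilde w(t)=w(1-t)$ satisfies (2.1). Form $\tilde S_n$ and $\tilde U_n$ from the uniform variables $1-X_i$ and the weight $\tilde w$. Then $S_n(1-t)=-\tilde S_n(t-)$. By (2.1), $\tilde w$ has at most countably many discontinuities in $(0,\delta)$, so almost surely none of them is a jump point of any $\tilde S_n$. Taking one-sided limits at the jump points shows that, almost surely,

$$\sup_{1-\tau<t<1}|U_n(t)|=\sup_{0<t<\tau}|\tilde U_n(t)|\qquad(n\ge3,\ 0<\tau\le\delta).$$

## 4. The theorem

**Theorem** (James, 1975). *Let $w:[0,1]\to(0,\infty)$. Assume that, for some $0<\delta\le\frac12$, $t^{1/2}w(t)$ is nondecreasing on $(0,\delta]$, $(1-t)^{1/2}w(t)$ is nonincreasing on $[1-\delta,1)$, and $w$ is bounded on $[\delta,1-\delta]$. Put $U_n=wG_n$. If*

$$\int_0^1\frac{w^2(t)}{\log\log\dfrac1{t(1-t)}}\,dt<\infty,\tag{4.1}$$

*then with probability one $\{U_n\}_{n\ge3}$ is relatively compact in $B$ and has $K_w=\{wf:f\in K\}$ as its set of limit points. If the integral diverges, then $\limsup_n\|U_n\|=\infty$ with probability one.*

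*Proof.* The weight is bounded on every interval $[\tau,1-\tau]$ with $\tau>0$, so we may decrease $\delta$ and assume $\delta<1/e$. Then $w$ and $\tilde w$ both satisfy (2.1). The integrand in (4.1) is bounded on interior intervals, and $\log\log\frac1{t(1-t)}\sim\log\log\frac1t$ as $t\downarrow0$. Hence (4.1) holds exactly when $I$ is finite for both $w$ and $\tilde w$. The divergence assertion now follows from Lemma 3.2.

Assume (4.1). Work on the event of probability one on which all $X_i$ lie in $(0,1)$, Finkelstein's conclusion holds, and the conclusion of Lemma 3.1 holds at both endpoints.

For $f\in K$, the Cauchy–Schwarz inequality gives $|f(t)|\le\sqrt{\min(t,1-t)}$. Also, for each $n$, $|S_n(t)|=n\min(t,1-t)$ when $t$ is close enough to $0$ or $1$. By Lemma 2.1(ii), the functions $wf$ and $U_n$ therefore tend to $0$ at both endpoints, where they also vanish. In particular they belong to $B$.

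With $T_\tau=(0,\tau)\cup(1-\tau,1)$, we have for every $f\in K$

$$\|U_n-wf\|\le\|G_n-f\|\sup_{[\tau,1-\tau]}w+\sup_{T_\tau}|U_n|+\sup_{T_\tau}|wf| .$$

Letting first $n\to\infty$ and then $\tau\downarrow0$ shows that $U_n\to wf$ along any subsequence on which $G_n\to f$.

By Finkelstein's theorem, every subsequence has a further subsequence on which $G_n$ converges to some $f\in K$. So $\{U_n\}$ is relatively compact and its limit points lie in $K_w$. Every $f\in K$ is a limit point of $\{G_n\}$, so every element of $K_w$ is a limit point of $\{U_n\}$. ∎

**Remark.** Monotonicity entered the proof only through (2.1) for $w$ and $\tilde w$. The theorem therefore holds for every positive $w$ such that, for some $0<\delta<1/e$, both $w$ and $\tilde w$ satisfy (2.1) and $w$ is bounded on $[\delta,1-\delta]$. This is the extension of the theorem announced in Remark 3 of James (1975).
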